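Claude

*Autonomous unpublished manuscript*

Article

# A Two-Point Majorizing Measure Theorem and the Convergence Rate of High-Dimensional Sample Quantiles for Pairwise φ-Mixing Sequences

**Abstract:** We prove that Talagrand's majorizing measure theorem holds for every process whose increments are centered Gaussian variables, whether or not the process is jointly Gaussian. This follows from a lower bound for the range of an arbitrary finite family of random variables, which involves only the characteristic functions of their pairwise differences. We apply the bound to $L$ series of length $n$ with continuous marginals, assuming only that pairs of series are φ-mixing with uniformly summable coefficients. Under density bounds and nondegeneracy, the largest error of the sample quantiles has the exact order $w_n/\sqrt n$, where $w_n$ is the expected maximum of the corresponding Gaussian vector. This holds if $L$ is at most polynomial in $n$, or if the mixing is geometric and $\log L=o(n^{1/4})$. For polynomial mixing rates, the restriction to polynomial $L$ cannot be removed.

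**Keywords:** convergence rate; sample quantiles; φ-mixing sequence; majorizing measure; characteristic function

## 1. Introduction

Consider observations $\mathbf X_k=(X_{1k},\dots,X_{Lk})$, $1\le k\le n$, whose dimension $L$ may far exceed $n$. A typical example is a panel of asset returns, in which a quantile of each series is estimated as a measure of risk. All $L$ estimates can be trusted together only if the largest of their errors is small. Since assets tend to move together, this error should depend on their correlations as well as on their number.

Peng and Han [1] obtained the rate $\sqrt{\log L/n}$ when each series, taken separately, is φ-mixing with summable coefficients. Their result is stated for the average error, but its proof is a union bound for the largest one. They asked whether correlation between the series can give a better rate. A full answer needs an upper bound that uses the correlations, and a lower bound showing that this is the true rate for the given array. Their model places no mixing condition on the whole vector $\mathbf X_k$, and we wish to keep this feature.

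Earlier methods do not give such a lower bound. The Bahadur representations of Yang et al. [2] concern one series. The inequalities of Samson [3] require the whole vector to be mixing. The Gaussian approximation of Chernozhukov et al. [4] has been extended to time series in [5–7], under joint mixing, joint finite dependence, or a representation of all series by common innovations.

For a Gaussian process, the order of the maximum is given by the majorizing measure theorem of Fernique [8] and Talagrand [9]. Its upper bound uses only the laws of the increments. All proofs of its lower bound known to us use the joint Gaussian law; see [10,11]. Comparison results under limited independence or moment matching, such as [12,13], require an order that grows with the number of coordinates.

We show that the laws of the increments also suffice for the lower bound. Theorem 1 constructs majorizing measures for an arbitrary finite process from the characteristic functions of its increments. Theorem 2 deduces Talagrand's theorem, a lower tail bound and a zero–one law for processes with Gaussian increments. Neither Slepian's lemma nor Gaussian concentration is used. Theorem 3 answers the question of [1] when its mixing condition is imposed on pairs. The lower bound there loses an explicit factor when $L$ is very large relative to the mixing rate, and Theorem 4 shows that this factor is sharp.

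The closest earlier idea is due to Berman [14]. He used second moments of the Fourier transform of the occupation measure, together with analyticity, to obtain sufficient conditions for unboundedness. The telescoping over scales in our proof resembles van Handel's interpolation method [11].

Section 2 states the results and Section 3 contains the lemmas. Section 4 gives the proofs and a corollary on the exact rate. Section 5 discusses what remains open.

## 2. Main Results

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and subscripts indicate dependence on a parameter. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $(\xi_t)_{t\in T}$ be real random variables indexed by a finite set. For $y>0$, put

$$R=\max_{s,t\in T}|\xi_s-\xi_t|,\qquad G(y)=1-\log \mathbf Ee^{-yR},\qquad \rho_y(s,t)=\frac1y\int_y^{2y}\big|\mathbf Ee^{i\omega(\xi_s-\xi_t)}\big|\,d\omega .$$

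Jensen's inequality gives $G(y)\le 1+y\mathbf ER$. The first theorem assumes nothing about the process.

**Theorem 1.** *Let $y>0$ and $y_h=2^hy$. There are probability measures $\mu_0,\mu_1,\dots$ on $T$ such that*

$$\max_{t\in T}\sum_{h=0}^\infty\frac1{y_h}\log\frac1{\sum_s\rho_{y_h}(s,t)\mu_h(s)}\le\frac{150\,G(y)}{y}.\tag{1}$$

For a pseudometric $d$ on $T$, let $d_T$ be the diameter and $B(t,r)$ the closed ball. The majorizing measure functional is

$$\gamma(T,d)=\inf_\mu\max_{t\in T}\int_0^{d_T}\sqrt{\log\frac1{\mu(B(t,r))}}\,dr,$$

where $\mu$ ranges over the probability measures on $T$.

**Theorem 2.** *(i) Suppose that $d_T>0$ and*

$$\big|\mathbf Ee^{i\omega(\xi_s-\xi_t)}\big|\le e^{-\omega^2d(s,t)^2/2}\qquad(s,t\in T,\ \omega\in\mathbb R).\tag{2}$$

*Then, with $\gamma=\gamma(T,d)$,*

$$\mathbf ER\ge c\gamma,\qquad \mathbf P(R\le c\gamma)\le3\exp\{-c\gamma^2/d_T^2\}.\tag{3}$$

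*(ii) If $\xi_s-\xi_t\sim N(0,d(s,t)^2)$ for all $s,t$, then $\mathbf ER\asymp\gamma(T,d)$.*

*(iii) Let $T$ be countable and let the increments be as in (ii). If the centered Gaussian process with the same increment variances is almost surely bounded, then so is $\xi$. Otherwise $\xi$ is almost surely unbounded.*

We now turn to the observations. Let $L\ge2$ and $0<q<1$. For a pair $j,l$, possibly equal, let $\mathfrak F_a^b$ be generated by $(X_{jk},X_{lk})$, $a\le k\le b$. Define

$$\varphi_{jl}(m)=\sup\big\{|\mathbf P(B\mid A)-\mathbf P(B)|:\ 1\le k\le n-m,\ A\in\mathfrak F_1^k,\ \mathbf P(A)>0,\ B\in\mathfrak F_{k+m}^n\big\},$$

with $\varphi_{jl}(m)=0$ for $m\ge n$, and put $\varphi(m)=\max_{j,l}\varphi_{jl}(m)$.

**Assumption 1.** *For each $j$, the variables $X_{j1},\dots,X_{jn}$ have the same continuous distribution function $F_j$.*

**Assumption 2.** *There is a number $\Phi$ such that $1+\sum_{m\ge1}\varphi_{jl}(m)\le\Phi$ for all $j,l$.*

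Stationarity is not assumed, and no condition is placed on three or more series. Since the coefficients decrease, $\varphi(m)\le\Phi/m$.

Let $\hat F_{jn}$ be the empirical distribution function of the $j$-th series, and set

$$x_j(q)=\inf\{x:F_j(x)\ge q\},\qquad \hat x_{jn}(q)=\inf\{x:\hat F_{jn}(x)\ge q\}.$$

Let $(Z_j)$ be a centered Gaussian vector with the covariance of $\big(\sqrt n\,\hat F_{jn}(x_j(q))\big)_{j\le L}$, and define

$$\Delta_n=\max_{j\le L}\big|F_j(\hat x_{jn}(q))-q\big|,\qquad w_n=\mathbf E\max_{j\le L}|Z_j|.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) We have*

$$\mathbf E\Delta_n\le C\Big(\frac{w_n}{\sqrt n}+\frac{\Phi\log L}{n}\Big).\tag{4}$$

*(ii) Let the integer $m\ge1$ and $0<\theta\le1$ satisfy $\varphi(m)\le L^{-\theta}$. Then, for $0<\varepsilon<1$,*

$$\mathbf P\Big(\Delta_n\ge c_\varepsilon\sqrt\theta\,\frac{w_n}{\sqrt n}-\frac{(m+\Phi)\log L}{n}\Big)\ge1-\varepsilon.\tag{5}$$

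The factor $\sqrt\theta$ in (5) cannot be improved.

**Theorem 4.** *Let $q=1/2$. Let $L\le e^{\sqrt n}$ and $\theta\in(0,1]$ depend on $n$, with $\theta\log L\to\infty$. For large $n$ there are arrays in which every series is i.i.d. uniform on $(-1,1)$, $\varphi(1)\le L^{-\theta}$, $w_n\asymp\sqrt{\log L}$, and*

$$\mathbf P\big(\Delta_n\le C\sqrt\theta\,w_n/\sqrt n\big)\to1 .$$

## 3. Preliminary Lemmas

We use two known inequalities. The first is the chaining bound. If $b\ge0$ and the increments are centered and satisfy

$$\mathbf P(|\xi_s-\xi_t|\ge u)\le2\exp\{-\min(u^2/d(s,t)^2,\,u/b)\}\qquad(u>0),$$

then

$$\mathbf ER\le C\big(\gamma(T,d)+b\log|T|\big).\tag{6}$$

This is Theorem 2.2.23 of [10] with second distance $bI(s\ne t)$, combined with the equivalence of $\gamma$ and $\gamma_2$ [15]. The second is Esseen's inequality [16]: for any real random variable $S$ and $r>0$,

$$\mathbf P(|S|\le r)\le Cr\int_0^{1/r}|\mathbf Ee^{i\omega S}|\,d\omega.\tag{7}$$

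The following lemma is the main step. Put

$$D_t=\max_s\xi_s-\xi_t,\qquad g_t(y)=-\log\mathbf Ee^{-yD_t}.$$

**Lemma 1.** *For every probability measure $\nu$ on $T$ and every $y>0$,*

$$\sum_{s,t}\rho_y(s,t)\nu(s)\nu(t)\ge\left[\frac{\big(\sum_t\nu(t)e^{-g_t(y)}\big)^2}{\sum_t\nu(t)e^{-g_t(2y)}}\right]^{24}.$$

**Proof.** Consider the random entire function $f(z)=\sum_t\nu(t)e^{-zD_t}$. Since $D_t\ge0$, we have $|f(z)|\le f(\operatorname{Re}z)\le1$ for $\operatorname{Re}z\ge0$. Hirschman's form of the three lines theorem [17], applied to the strip $0\le\operatorname{Re}z\le2y$, gives

$$\log f(y)\le\int_{\mathbb R}\frac{\log|f(i\omega)|+\log|f(2y+i\omega)|}{4y\cosh(\pi\omega/(2y))}\,d\omega .$$

The kernel has integral $1/2$, so the second logarithm contributes at most $\frac12\log f(2y)$. The first logarithm is even and nonpositive, and the kernel is at least $1/(48y)$ for $y\le|\omega|\le2y$. By Jensen's inequality,

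$$f(y)\le f(2y)^{1/2}Q^{1/48},\qquad Q=\frac1y\int_y^{2y}|f(i\omega)|^2\,d\omega .$$

The Cauchy–Schwarz and Jensen inequalities then give $(\mathbf Ef(y))^2\le\mathbf Ef(2y)\,(\mathbf EQ)^{1/24}$. On the imaginary axis the maximum cancels:

$$|f(i\omega)|^2=\sum_{s,t}\nu(s)\nu(t)e^{i\omega(\xi_s-\xi_t)}.$$

Hence $\mathbf EQ\le\sum_{s,t}\rho_y(s,t)\nu(s)\nu(t)$, and the lemma follows. $\square$

In the next two lemmas, Assumption 2 holds and a pair $j,l$ is fixed. Let $Y_k$ be a function of $(X_{jk},X_{lk})$ with $\mathbf EY_k=0$ and $|Y_k|\le1$. Write

$$\mathfrak F_k=\mathfrak F_1^k,\qquad S(a,b)=\sum_{a<k\le b}Y_k,\qquad S=S(0,n),\qquad\sigma^2=\mathbf ES^2.$$

Recall that if $W$ is complex, $\mathfrak F_{k+m}^n$-measurable and bounded by $1$, then

$$|\mathbf E(W\mid\mathfrak F_k)-\mathbf EW|\le2\varphi_{jl}(m).\tag{8}$$

Lemma 2 is an Ottaviani-type argument, as used for φ-mixing sequences by Peligrad [18].

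**Lemma 2.** *If $v\ge16\Phi$ and $\mathbf E|S(a,k)|\le v$ for $a\le k\le b$, then*

$$\mathbf E\big(e^{|S(a,b)|/(200v)}\mid\mathfrak F_a\big)\le2.$$

**Proof.** Let $\tau=\lceil16\Phi\rceil$, so that $\varphi(\tau)\le1/16$. For $a\le k\le b$ we have $\mathbf E|S(k,b)|\le2v$, and deleting the first $\tau-1$ terms changes $S(k,b)$ by at most $v$. Therefore

$$\mathbf P(|S(k,b)|>34v\mid\mathfrak F_k)\le\tfrac1{16}+\mathbf P(|S(k,b)|>32v)\le\tfrac18 .$$

Let $k'$ be the first time after $k$ at which $|S(k,k')|>68v$. On $\{k'\le b\}$, the conditional probability given $\mathfrak F_{k'}$ that $|S(k',b)|\le34v$ is at least $7/8$. In that case $|S(k,b)|>34v$. Thus $\mathbf P(k'\le b\mid\mathfrak F_k)\le1/7$.

Start at $a$, restart after each such passage, and let $H$ count the passages up to time $b$. Then $\mathbf P(H\ge r\mid\mathfrak F_a)\le7^{-r}$ and $|S(a,b)|\le69v(H+1)$. With $x=e^{69/200}$, the required expectation is at most $6x/(7-x)<2$. $\square$

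The expansion used for (10) below is in the spirit of Götze and Hipp [19].

**Lemma 3.** *For $u>0$,*

$$\mathbf P(|S|\ge u)\le2\exp\{-c\min(u^2/\sigma^2,\,u/\Phi)\}.\tag{9}$$

*If $\ell\ge0$ and $\varphi(m)\le e^{-\ell}$, then, for $0<\omega\le c/(m+\Phi)$,*

$$|\mathbf Ee^{i\omega S}|\le C\exp\{-c\min(\omega^2\sigma^2,\ell)\}.\tag{10}$$

**Proof.** Fix $v\ge16\Phi$. Let $k_0=0$, and let $k_r$ be the first $k\in(k_{r-1},n]$ with $\|S(k_{r-1},k)\|_2\ge v$. This produces $N\ge0$ complete blocks, with sums $B_1,\dots,B_N$, and a possibly empty last block. Every initial sum within a block has $L^2$ norm at most $v+1$.

Put $M_k=\mathbf E(S\mid\mathfrak F_k)$. By (8), $|M_k-S(0,k)|\le2\Phi\le v/8$. The increment of $M$ therefore has norm at least $3v/4$ over a complete block, and at most $2v$ over any block. By orthogonality,

$$Nv^2/2\le\sigma^2\le4(N+1)v^2.\tag{11}$$

Apply Lemma 2, with $2v$ in place of $v$, to the blocks in turn. This gives

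$$\mathbf Ee^{|S|/(400v)}\le2^{N+1}\le2e^{2\sigma^2/v^2}.$$

Markov's inequality and optimization over $v\ge16\Phi$ prove (9).

For (10), take $v=\kappa/\omega$, where $\kappa$ is a small absolute constant. Lemma 2 gives $\mathbf E|B_r|^3\le Cv^3$, so we can fix $\kappa$ such that

$$|\mathbf Ee^{i\omega B_r}|\le1-\kappa^2/2+C\kappa^3\le1-\kappa^2/4\qquad(r\le N).$$

Put $\beta=1-\kappa^2/8$ and $\eta=\omega m$. We take the constant in the range of $\omega$ so small that $v\ge16(m+\Phi)$ and $\eta\le\kappa^2/32$. Then $\beta+\eta/\beta\le1-\kappa^2/16$.

Let $p=\min(N,\lfloor\ell\rfloor)$. For $r\le p$, write $B_r=B_r'+H_r$, where $H_r$ is the sum of the last $m$ terms of the block. Put $B'_{p+1}=S(k_p,n)$. For $r\le p$ we have $|e^{i\omega H_r}-1|\le\eta$ and $|\mathbf Ee^{i\omega B_r'}|\le\beta$. Expand

$$e^{i\omega S}=\sum_{I\subset\{1,\dots,p\}}\ \prod_{r=1}^{p+1}e^{i\omega B_r'}\prod_{r\in I}(e^{i\omega H_r}-1).$$

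The term indexed by $I$ does not involve the times in $H_r$ for $r\notin I$. After division by $\eta^{|I|}$, it is a product of at most $p+1$ factors, each bounded by $1$ and separated by these gaps. At least $p-2|I|$ of the factors are single terms $e^{i\omega B_r'}$ with $r\le p$. By (8), replacing the expectation of the product by the product of the expectations costs at most $2p\varphi(m)$. Consequently,

$$|\mathbf Ee^{i\omega S}|\le\sum_I\eta^{|I|}\big(\beta^{p-2|I|}+2pe^{-\ell}\big)=(\beta+\eta/\beta)^p+2p(1+\eta)^pe^{-\ell}\le e^{-cp}+Ce^{-\ell/2}.$$

Together with (11), this proves (10). $\square$

## 4. Proofs of Main Results

**Proof of Theorem 1.** Write $G=G(y)$. Jensen's inequality gives $g_t(2u)\le2g_t(u)$. Since $0\le D_t\le R$, it follows that $0\le g_t(y_h)\le2^h(G-1)$.

Fix $h$, and divide $T$ into classes according to the pair of integers

$$(p,p')=\big(\lfloor g_t(y_h)\rfloor,\lfloor g_t(y_{h+1})\rfloor\big).$$

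There are at most $2^{2h+1}G^2$ nonempty classes. On each class $K$, choose a probability measure $\nu_K$ minimizing the energy

$$\mathcal E(\nu)=\sum_{s,t}\rho_{y_h}(s,t)\nu(s)\nu(t).$$

Lemma 1 gives $\mathcal E(\nu_K)\ge e^{-24(2p+2-p')}$.

For $t\in K$, the derivative of $\mathcal E((1-u)\nu_K+u\delta_t)$ at $u=0$ is nonnegative. Since $\rho_{y_h}$ is symmetric, this yields

$$\sum_s\rho_{y_h}(s,t)\nu_K(s)\ge\mathcal E(\nu_K)\ge\exp\big\{-24\big(2g_t(y_h)-g_t(y_{h+1})+3\big)\big\}.$$

Let $\mu_h$ be the average of the measures $\nu_K$, and let $a_h(t)$ denote the logarithm in (1). For every $t\in T$,

$$a_h(t)\le24\big(2g_t(y_h)-g_t(y_{h+1})\big)+72+(2h+1)\log2+2\log G .$$

After division by $y_h$, the first term telescopes:

$$\sum_{h\ge0}\frac{2g_t(y_h)-g_t(y_{h+1})}{y_h}=2\sum_{h\ge0}\Big(\frac{g_t(y_h)}{y_h}-\frac{g_t(y_{h+1})}{y_{h+1}}\Big)\le\frac{2(G-1)}{y}.$$

Hence

$$y\sum_{h\ge0}\frac{a_h(t)}{y_h}\le48(G-1)+144+6\log2+4\log G\le150\,G.\qquad\square$$

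**Proof of Theorem 2.** We first prove an inequality that will also serve for Theorem 3. Let $|T|\ge2$, $A\ge2$, $0<\theta\le1$ and $0<\Omega<\infty$. Suppose that

$$\big|\mathbf Ee^{i\omega(\xi_s-\xi_t)}\big|\le A\exp\big\{-A^{-1}\min\big(\omega^2d(s,t)^2,\ \theta\log|T|\big)\big\}\qquad(0<\omega\le\Omega).\tag{12}$$

We claim that, for $0<y\le\Omega/2$,

$$\gamma(T,d)\le C_A\left\{\frac1{\sqrt\theta}\Big(d_T\sqrt{G(y)}+\frac{G(y)}y\Big)+\frac{\log|T|}\Omega\right\}.\tag{13}$$

Take the measures $\mu_h$ of Theorem 1. Let $\lambda$ be uniform on $T$, and put $\mu=\lambda/2+\sum_h2^{-h-2}\mu_h$. Let $J$ be the largest integer with $2y_J\le\Omega$, so that $y_J>\Omega/4$. Fix $t$ and define

$$b_h=A\big(a_h(t)+h+\log(2A)\big),\qquad r_h=\sqrt{b_h}/y_h .$$

By (1), $\sum_hb_h/y_h\le C_AG(y)/y$. In particular, $b_0\le C_AG(y)$.

Let $h\le J$. If $b_h\le\theta\log|T|$, then (12) gives $\rho_{y_h}(s,t)\le e^{-a_h(t)}/2$ outside $B(t,r_h)$. Since $\rho_{y_h}\le1$, the definition of $a_h(t)$ forces $\mu_h(B(t,r_h))\ge e^{-a_h(t)}/2$, and so $\mu(B(t,r_h))\ge e^{-b_h}$. If $b_h>\theta\log|T|$, we use $\mu(\{t\})\ge1/(2|T|)$. In both cases,

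$$\log\frac1{\mu(B(t,r_h))}\le\frac{2b_h}\theta .$$

Every $r$ with $r_J\le r<r_0$ lies in some interval $[r_{h+1},r_h)$ with $h<J$. Therefore

$$\int_0^{d_T}\sqrt{\log\frac1{\mu(B(t,r))}}\,dr\le\sqrt{\frac2\theta}\Big(d_T\sqrt{b_0}+\sum_{h<J}r_h\sqrt{b_{h+1}}\Big)+r_J\sqrt{\log(2|T|)} .$$

The claim (13) now follows from

$$r_h\sqrt{b_{h+1}}\le\frac{b_h}{y_h}+\frac{b_{h+1}}{y_{h+1}},\qquad r_J\sqrt{\log(2|T|)}\le\frac{b_J+\log(2|T|)}{y_J}.$$

(i). Condition (2) implies (12) with $A=2$, $\theta=1$ and any $\Omega$. Letting $\Omega\to\infty$, we get

$$\gamma\le C\big(d_T\sqrt{G(y)}+G(y)/y\big)\qquad(y>0).\tag{14}$$

For the first bound in (3), we may assume $\mathbf ER<\infty$ and take $y=1/(2\mathbf ER)$. Then $G(y)\le3/2$ and $|\mathbf Ee^{iy(\xi_s-\xi_t)}|\ge1/2$ for all $s,t$. By (2), $d_T\le C/y$. Thus (14) gives $\gamma\le C\mathbf ER$.

For the second bound, take $y=\gamma/d_T^2$. Then (14) implies $G(y)\ge c_1\gamma^2/d_T^2$ for an absolute constant $c_1>0$. By Markov's inequality,

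$$\mathbf P(R\le c_1\gamma/2)\le e^{c_1y\gamma/2}e^{1-G(y)}\le3\exp\{-c_1\gamma^2/(2d_T^2)\}.$$

(ii). Combine (i) with the case $b=0$ of (6).

(iii). Let $\gamma^*$ be the supremum of $\gamma(T',d)$ over finite $T'\subset T$. If $\gamma^*<\infty$, then (ii) and monotone convergence show that $\xi$ is almost surely bounded. If $\gamma^*=\infty$ and $d_T<\infty$, then (3) shows that $\xi$ is almost surely unbounded. If $d_T=\infty$, the same holds because $\inf_{s,t}\mathbf P(|\xi_s-\xi_t|\le r)=0$ for every $r$. These alternatives depend only on $d$, so they apply equally to the Gaussian process. $\square$

**Proof of Theorem 3.** Let $T=\{0,1,\dots,L\}$ and define

$$\xi_0=0,\qquad \xi_j=n\big(\hat F_{jn}(x_j(q))-q\big),\qquad d(j,l)=\|\xi_j-\xi_l\|_2,\qquad V=\max_j|\xi_j|.$$

Then $V\le R\le2V$, and Lemma 3 applies to every difference $\xi_j-\xi_l$. Theorem 2(ii), applied to $(0,\sqrt nZ_1,\dots,\sqrt nZ_L)$, gives

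$$\gamma(T,d)\asymp\sqrt n\,w_n.\tag{15}$$

We first compare $\Delta_n$ with $V$. The variables $U_{jk}=F_j(X_{jk})$ are uniform on $[0,1]$, and their $q$-th sample quantile is $\hat u_j=F_j(\hat x_{jn}(q))$. Almost surely, $\xi_j=\#\{k:U_{jk}\le q\}-nq$.

For an interval $I$ of length at most $\delta$, the indicators of $\{U_{jk}\in I\}$ have covariance at most $2\delta\varphi_{jj}(r)$ at lag $r$. Their sum thus has variance at most $4\Phi n\delta$, as in Lemma 1 of [1].

Let $\mathcal G_\delta$ be the event that, for every $j$, the numbers of $U_{jk}$ in $(q-\delta,q]$ and in $(q,q+\delta]$ are each within $n\delta/2$ of their means. By (9),

$$\mathbf P(\mathcal G_\delta^c)\le4Le^{-cn\delta/\Phi}.\tag{16}$$

If $|\hat u_j-q|>\delta$, one of these two intervals lies inside $[0,1]$ and contains at most $|\xi_j|$ points. If $|\hat u_j-q|<\delta$, one of them contains at least $|\xi_j|$ points. Hence, on $\mathcal G_\delta$,

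$$\Delta_n>\delta\ \Rightarrow\ V\ge n\delta/2,\qquad\qquad\Delta_n<\delta\ \Rightarrow\ V\le3n\delta/2.\tag{17}$$

(i). By (6), (9) and (15), $\mathbf EV\le C(\sqrt n\,w_n+\Phi\log L)$. By (16) and (17),

$$\mathbf P(\Delta_n>\delta)\le\mathbf P(V\ge n\delta/2)+\min\big(1,4Le^{-cn\delta/\Phi}\big).$$

Integration over $\delta>0$ gives (4).

(ii). We claim that, for $r\ge0$,

$$\mathbf P(V\le r)\ge\varepsilon/2\quad\Longrightarrow\quad\sqrt{\theta n}\,w_n\le C_\varepsilon\big(r+(m+\Phi)\log L\big).\tag{18}$$

By increasing $r$, we may assume that $r\ge K_\varepsilon(m+\Phi)$, with $K_\varepsilon$ as large as needed.

To bound the diameter, use (10) with a constant $\ell$ and the lag $\lceil\Phi e^\ell\rceil$. If $K_\varepsilon$ is large in terms of $\ell$, then (7) gives

$$\varepsilon/2\le\mathbf P(|\xi_j-\xi_l|\le2r)\le C\big(r/d(j,l)+e^{-c\ell}\big).$$

Choosing $\ell$ large in terms of $\varepsilon$, we obtain $d_T\le C_\varepsilon r$.

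Next use (10) with the given $m$ and $\ell=\theta\log L$. This gives (12) with an absolute constant $A$ and $\Omega=c/(m+\Phi)$. Take $y=1/r\le\Omega/2$. Since $\mathbf P(R\le2r)\ge\varepsilon/2$, we have $G(y)\le3+\log(2/\varepsilon)$. Now (13) and (15) prove (18).

By (16), there is $\delta_0=C_\varepsilon\Phi(\log L)/n$ such that $\mathbf P(\mathcal G_\delta^c)\le\varepsilon/2$ for all $\delta\ge\delta_0$. Suppose that $\mathbf P(\Delta_n<\delta)>\varepsilon$ for some $\delta>0$. Then (17), applied at $\delta+\delta_0$, gives

$$\mathbf P\big(V\le3n(\delta+\delta_0)/2\big)\ge\varepsilon/2.$$

By (18), $\sqrt{\theta n}\,w_n\le C'_\varepsilon\big(n\delta+(m+\Phi)\log L\big)$. With $c_\varepsilon=1/(2C'_\varepsilon)$, this inequality fails when $\delta$ is the threshold in (5), provided that threshold is positive. If it is not positive, (5) is trivial. $\square$

The last construction changes every two-series law by a small relative amount, while changing the maximum greatly. Alekseev et al. [20] found a related phenomenon for Boolean formulas.

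**Proof of Theorem 4.** Put $u=5\sqrt{\theta\log L}$, which tends to infinity. For $x\in\{-1,1\}^n$, let $s(x)=n^{-1/2}\sum_kx_k$. Partition the cube into

$$K_+=\{s>u\},\qquad K_-=\{s<-u\},\qquad K_0=\{|s|\le u\}.$$

Let $\zeta$ be uniform on the cube. Let $P_\zeta$ be the law obtained by flipping each coordinate of $\zeta$ independently with probability $1/4$. Put $p_\alpha=P_\zeta(K_\alpha)$ and $H=\{|s(\zeta)|\le u/2\}$. On $H$, Hoeffding's inequality gives $p_\pm\le e^{-u^2/4}$.

Let $A_+,A_-$ be independent of each other and of $\zeta$, each equal to $u$ with probability $1/u$ and to $0$ otherwise. On $H$, set $A_0=(1-A_+p_+-A_-p_-)/p_0$. All three weights have conditional mean $1$ given $\zeta$, and $|A_0-1|\le4ue^{-u^2/4}<1$ for large $u$. Define the random probability measure

$$Q=\sum_{\alpha\in\{+,-,0\}}A_\alpha I_{K_\alpha}P_\zeta\quad\text{on }H,\qquad Q=P_\zeta\quad\text{on }H^c.$$

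Given $(\zeta,A_+,A_-)$, draw $\sigma_1,\dots,\sigma_L$ independently from $Q$. Put $X_{jk}=\sigma_{jk}W_{jk}$, where the $W_{jk}$ are independent of everything else and i.i.d. uniform on $(0,1)$. Since $\mathbf E(Q\mid\zeta)=P_\zeta$, each series is i.i.d. uniform on $(-1,1)$.

We compare the law of two distinct sign sequences with $P^*=\mathbf E(P_\zeta\otimes P_\zeta)$, which is i.i.d. in time. At $(x,x')\in K_\alpha\times K_\beta$, the density ratio is

$$1+\mathbf E^*\big[I_H\operatorname{Cov}(A_\alpha,A_\beta\mid\zeta)\,\big|\,x,x'\big],$$

where $\mathbf E^*$ refers to the unweighted model. The covariance vanishes for opposite signs. If one index is $0$, its absolute value is at most $8ue^{-u^2/4}$.

For $\alpha=\beta=\pm$, the covariance equals $u-1$. In the unweighted model, the $\zeta_k$ are independent given $(x,x')$, with means $2(x_k+x_k')/5$. The conditional mean of $s(\zeta)$ therefore exceeds $4u/5$ in absolute value. By Hoeffding's inequality, $H$ then has conditional probability at most $e^{-u^2/23}$.

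Thus the density ratio always lies within $\eta=8ue^{-u^2/23}$ of $1$. For large $u$, it follows that

$$\varphi(1)\le4\eta\le e^{-u^2/25}=L^{-\theta}.$$

Moreover, $\xi_j=-\sqrt n\,s(\sigma_j)/2$ and $\mathbf Es(\sigma_j)^2=1$. For $j\ne l$, we have $\mathbf E(s(\sigma_j)-s(\sigma_l))^2\ge\frac32(1-\eta)\ge1$. All distances $d(j,l)$ with $j\neq l$ are thus of order $\sqrt n$, and (15) gives $w_n\asymp\sqrt{\log L}$.

With probability at least $1-2/u-2e^{-u^2/8}$, the event $H$ occurs and $A_+=A_-=0$. In that case $V\le u\sqrt n/2$. The bound (16) involves one series at a time, so here it holds with $\Phi=1$. Take $\delta=2u/\sqrt n$. Since $\log L\le\sqrt n$, (16) and (17) give $\mathbf P(\Delta_n\le2u/\sqrt n)\to1$. Finally, $u\asymp\sqrt\theta\,w_n$. $\square$

**Remark 1.** Assumption 2 cannot be restricted to $j=l$. Let $q=1/2$, $L\to\infty$ and $\log L=o(n)$, and let $(X_k)$ be i.i.d. uniform on $(-1,1)$.

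If $X_{jk}=\epsilon_jX_k$ with independent fair signs $\epsilon_j$, then $w_n\asymp\sqrt{\log L}$, but $\Delta_n=O_P(n^{-1/2})$. Suppose instead that each series is, independently, a fresh copy of $(X_k)$ with probability $1/\log L$, and equals $(X_k)$ otherwise. Then $w_n=O(1)$, but $\Delta_n$ has order $\sqrt{\log L/n}$. Every series is i.i.d. in both examples. So under the hypotheses of [1] alone, both bounds of Theorem 3 can fail.

Theorem 3 gives the exact rate on the original scale of the observations.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\Phi$ independent of $n$. Suppose that, for a fixed $b>0$, we have $w_n\ge b$ and $b\le F_j'\le1/b$ on $[x_j(q)-b,x_j(q)+b]$ for all $j$. Suppose also that, for a fixed $A\ge1$, one of the following holds:*

*(a) $L\le n^A$;*

*(b) $\varphi(m)\le Ae^{-m/A}$ for all $m$, and $\log L=o(n^{1/4})$.*

*Then*

$$\frac{\sqrt n}{w_n}\max_{j\le L}|\hat x_{jn}(q)-x_j(q)|$$

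*is bounded away from zero and infinity in probability.*

**Proof.** In case (a), take $m=\lceil\Phi n^{1/4}\rceil$ and $\theta=1/(4A)$. In case (b), take $m=\lceil A\log(AL)\rceil$ and $\theta=1$. In both cases the additive terms in (4) and (5) are $o(w_n/\sqrt n)$. Since $w_n\le C\sqrt{\Phi\log L}$, we also have $\Delta_n\to0$ in probability. On $\{\Delta_n<b^2\}$, the largest error lies between $b\Delta_n$ and $\Delta_n/b$. $\square$

For example, if the $Z_j$ have a fixed positive variance and a common correlation $r_n\ge0$, the rate is

$$\frac{1+\sqrt{(1-r_n)\log L}}{\sqrt n}.$$

Condition (a) is sharp for polynomial mixing rates. Suppose that $\log L/\log n\to\infty$ and $\log L\le\sqrt n$. For any fixed $a\ge1$, apply Theorem 4 with $L^\theta=n^a$. The resulting arrays have $\Phi\le2$ and $\varphi(m)\le m^{-a}$, but their largest error is $o_P(w_n/\sqrt n)$.

## 5. Discussion

For a process with Gaussian increments, the two-point laws determine both the order of the expected range and whether the process is bounded. For sample quantiles in the setting of Corollary 1, correlation improves the rate $\sqrt{\log L/n}$ by exactly the factor $w_n/\sqrt{\log L}$, up to constants. Mixing of pairs suffices for this conclusion, and mixing of single series does not.

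Our results give orders of magnitude, and do not give sharp constants or limit laws. We do not know whether the expected range approaches that of the Gaussian process, uniformly in $T$, when all $k$-dimensional marginals are Gaussian and $k\to\infty$. Under geometric mixing, the additive term in (5) has order $(\log L)^2/n$, against $(\log L)/n$ in (4). Closing this gap would widen the range of dimensions in Corollary 1(b).

## References

1. Peng, L.; Han, D. The convergence rate of high-dimensional sample quantiles for φ-mixing observation sequences. *Mathematics* **2021**, *9*, 647.
2. Yang, W.Z.; Hu, S.H.; Wang, X.J. The Bahadur representation for sample quantiles under dependent sequence. *Acta Math. Appl. Sin.* **2019**, *35*, 521–531.
3. Samson, P.-M. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* **2000**, *28*, 416–461.
4. Chernozhukov, V.; Chetverikov, D.; Kato, K. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **2017**, *45*, 2309–2352.
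5. Zhang, D.; Wu, W.B. Gaussian approximation for high dimensional time series. *Ann. Statist.* **2017**, *45*, 1895–1919.
6. Chang, J.; Chen, X.; Wu, M. Central limit theorems for high dimensional dependent data. *Bernoulli* **2024**, *30*, 712–742.
7. Gaussian approximation for maxima under physical dependence. *arXiv* **2026**, arXiv:2612.26982.
8. Fernique, X. Régularité des trajectoires des fonctions aléatoires gaussiennes. In *École d'Été de Probabilités de Saint-Flour IV-1974*; Springer: Berlin, Germany, 1975; pp. 1–96.
9. Talagrand, M. Regularity of Gaussian processes. *Acta Math.* **1987**, *159*, 99–149.
10. Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*; Springer: Heidelberg, Germany, 2014.
11. van Handel, R. Chaining, interpolation and convexity II: The contraction principle. *Ann. Probab.* **2018**, *46*, 1764–1805.
12. Diakonikolas, I.; Kane, D.M.; Nelson, J. Bounded independence fools degree-2 threshold functions. *arXiv* **2009**, arXiv:0911.3389.
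13. Klivans, A.R.; Stavropoulos, K.; Vasilyan, A. Sandwiching polynomials for geometric concepts with low intrinsic dimension. *arXiv* **2026**, arXiv:2602.24178.
14. Berman, S.M. Harmonic analysis of local times and sample functions of Gaussian processes. *Trans. Amer. Math. Soc.* **1969**, *143*, 269–281.
15. Talagrand, M. Majorizing measures without measures. *Ann. Probab.* **2001**, *29*, 411–417.
16. Petrov, V.V. *Limit Theorems of Probability Theory*; Oxford University Press: Oxford, UK, 1995.
17. Hirschman, I.I. A convexity theorem for certain groups of transformations. *J. Anal. Math.* **1953**, *2*, 209–218.
18. Peligrad, M. An invariance principle for φ-mixing sequences. *Ann. Probab.* **1985**, *13*, 1304–1313.
19. Götze, F.; Hipp, C. Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* **1983**, *64*, 211–239.
20. Alekseev, Y.; Göös, M.; Guan, Z.; Maystre, G.; Riazanov, A.; Sokolov, D.; Yuan, W. Generalised Linial–Nisan conjecture is false for DNFs. In *40th Computational Complexity Conference (CCC 2025)*; LIPIcs, 2025; pp. 29:1–29:13.
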